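# Deterministic common descent in multi-objective bi-level optimization: a nearly tight trade-off between rounds and Hessian-vector products

Claude

*Autonomous unpublished manuscript*

**Abstract** The single-loop algorithm gMOBA of Yang, Yao, Yin, Zeng and Zhang for Multi-Objective Bi-Level Optimization (MOBLO) computes one Hessian-vector product for each of its $m$ objectives in every iteration. We ask how many rounds are needed when only $b\le m$ products are allowed per round. We consider two tasks with a strongly convex lower level. The first is to produce common descent directions along a path of $\epsilon^{-2}$ points, revealed online, whose steps have length at most $\epsilon$. The second is to find an $\epsilon$-stationary point of the Tchebycheff scalarization. Suppose that the dimension is unrestricted, $m/b$ exceeds an absolute constant, and $\epsilon\le c(b/m)^{3/5}$. Then every deterministic algorithm needs $\Omega((m/b)^{2/5}\epsilon^{-2})$ rounds for either task. The hard instances have a quadratic lower level with identity Hessian, and they use a nonsmooth convex term only when $b<m^{3/8}$. A lazy variant of gMOBA attains this number of rounds up to a factor $O(\log^{5/3}m)$. Thus, for these tasks, a deterministic method that keeps $O(\epsilon^{-2})$ iterations can save only a constant fraction of the $m$ products, while the sequential cost is $\widetilde\Theta(m^{2/5}\epsilon^{-2})$.

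**Keywords** multi-objective, bi-level optimization, lower bound, parallel complexity, common descent

## 1 Introduction

This paper concerns the cost of the MOBLO problem

$$
\min_{x\in\mathcal X}\ \big(F_1(x,y^*(x))+g_1(x),\dots,F_m(x,y^*(x))+g_m(x)\big),\qquad y^*(x)=\operatorname*{argmin}_{y\in\mathbb R^{n_2}}f(x,y). \tag{1}
$$

Here $\mathcal X\subseteq\mathbb R^{n_1}$ is closed and convex, the upper-level (UL) functions $F_i$ are smooth, and the $g_i$ are convex. The lower-level (LL) function $f$ is smooth and strongly convex in $y$.

Each objective has its own hypergradient, which involves its own linear system in the LL Hessian. We call the solution of this system an *adjoint*. The algorithm gMOBA of Yang et al. [1] stores estimates of $y^*(x)$ and of all $m$ adjoints, and advances them by one step per iteration. It uses them to look for a direction that decreases every objective. Yang et al. prove that its limit points are Pareto stationary, and they emphasize that its updates can run simultaneously. An iteration is therefore one round of $m$ parallel Hessian-vector products.

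Pareto stationarity alone does not justify this cost, because a stationary point of any single objective is already Pareto stationary. The $m$ adjoints are there to serve all objectives at once. We formalize that purpose in two ways.

* The tracking estimate behind gMOBA [1, Lemma 3.6] holds along any sequence of UL points. It lets one supply common descent directions along a slowly moving path.
* The same tracking lets one find a stationary point of the largest objective. This is the Tchebycheff criterion, used to select a prescribed trade-off.

For both uses, the following question arises:

*Can a method with far fewer than $m$ Hessian-vector products per iteration do this work in a comparable number of iterations, and if not, how many more does it need?*

### 1.1 Main Contributions

The *width* $b$ of an algorithm is the number of oracle calls it may make in one round. Under the assumptions of Section 2, we prove the following for both tasks.

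* **A lower bound at every width.** Let $m\ge 32000\,b$ and $\epsilon\le c(b/m)^{3/5}$. In sufficiently high dimension, every deterministic algorithm needs $\Omega((m/b)^{2/5}\epsilon^{-2})$ rounds (Theorem 3.7). This holds with $\nabla^2_{yy}f=I$, although every call reveals all $m$ UL gradients. If $b\ge m^{3/8}$, it holds with $g_i=0$.

* **Optimality of the width of gMOBA.** For $\epsilon\le cm^{-3/5}$, a deterministic algorithm that finishes in $O(\epsilon^{-2})$ rounds must have width $\Omega(m)$ (Corollary 3.8). There is no logarithmic loss in this statement.

* **A matching algorithm.** For $\epsilon\le(b/m)^{3/5}$, a variant that we call Lazy-gMOBA needs $O((m/b)^{2/5}\epsilon^{-2}\log^{5/3}(4m))$ rounds (Theorem 4.3). At $b=1$ it replaces the factor $m$ in the number of Hessian-vector products by $m^{2/5}$, up to logarithms.

The exponent comes from a balance of two costs. Refreshing all adjoints every $K$ steps takes about $m/(bK)$ rounds per step. Correcting for adjoints that are $K$ steps old takes about $K^{2/3}$ rounds. The lower bound shows that no deterministic strategy beats this balance.

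We count oracle rounds only, and not arithmetic or the cost of evaluating the UL gradients. The lower bound does not cover randomized algorithms. In the first task the path is supplied to the algorithm, whereas in the second the algorithm moves freely.

### 1.2 Related Work

**Multi-Objective Bi-Level Optimization.** Gradient-based methods for (1) were proposed in [2]. The algorithm gMOBA combines the adjoint tracking of [3] with the multi-objective proximal step of [4]. Min-max and weighted Tchebycheff formulations appear in [5, 6]. The deterministic method of [6] also solves one linear system per objective in each iteration. In single-level multi-task learning, the methods of [7, 8] approximate gradient balancing with one backward pass, and [9] studies the tracking of the balancing weights at every iteration. We know of no earlier lower bound relating the number of rounds to $m/b$, and of no earlier $\widetilde O(m^{2/5}\epsilon^{-2})$ upper bound.

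**Nonconvex Minimax Optimization.** For a maximum of smooth functions, smoothing gives $\widetilde O(\epsilon^{-3})$ first-order calls [10]. The order $\epsilon^{-3}$ is optimal for general nonconvex-concave problems [11, 12]. The construction in [11] has a Euclidean ball as its dual domain, so it does not address a maximum of $m$ functions. We use the zero-chain and resisting-oracle method of [13]. As in [11, 14], we lengthen an outer chain by inner chains, and these alternate primal and dual vectors as in [15].

**Matrix Games.** The closest results concern a single game between a Euclidean ball and a simplex. Kornowski and Shamir [16] prove that deterministic algorithms need $\widetilde\Omega(\epsilon^{-2/3})$ matrix-vector products. Karmarkar, O'Carroll and Sidford [17] prove a matching upper bound. Our exponent $2/3$ originates there.

The construction of [16] uses order $k^2\log k$ rows to force $k$ products in one game. We need a matrix with $m$ rows to resist order $m$ products, spread over many successive games. Lemma 3.1 provides this.

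Our subproblem solver borrows from [17] the idea of learning a rank-one piece of the matrix whenever a step fails. It also uses the correction step of Tseng [18] and a running-maximum potential of the kind introduced by Azéma and Yor [19]. The combination gives a short proof that allows arbitrary known convex terms. Periodic refreshing follows the idea of lazy Hessians [20].

## 2 Preliminaries

Write $\varphi_i(x)=F_i(x,y^*(x))$, $\Phi_i=\varphi_i+g_i$ and $\Psi=\max_i\Phi_i$. Tchebycheff weights and reference values can be absorbed into $F_i$ and $g_i$. Unmarked norms are Euclidean or spectral, and inequalities between vectors are componentwise.

**Assumption 2.1.** There are constants $0<\mu\le L$ and a starting point $x^0\in\mathcal X$ such that the following hold on $\mathcal X\times\mathbb R^{n_2}$.

(a) $f$ is $\mu$-strongly convex in $y$.

(b) $\nabla f$ and $\nabla^2f$ are $L$-Lipschitz.

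(c) Each $F_i$ is bounded below, $\nabla F_i$ is bounded and $L$-Lipschitz, and $\|\nabla_yF_i\|\le L$.

(d) Each $g_i$ is convex and continuous on an open set containing $\mathcal X$.

(e) $\|y^*(x^0)\|\le L$, and $\Phi_i(x^0)-\inf_{\mathcal X}\Phi_i\le L$ for each $i$.

Parts (a)–(d) are the assumptions of [1] with named constants. As in the estimates of [1], the size of the bound on $\nabla_xF_i$ plays no role. The adjoints and hypergradients are

$$
v_i^*(x)=[\nabla^2_{yy}f]^{-1}\nabla_yF_i,\qquad \nabla\varphi_i(x)=\nabla_xF_i-\nabla^2_{xy}f\;v_i^*(x),
$$

with all derivatives on the right taken at $(x,y^*(x))$.

**Lemma 2.2** ([21]; see [1, Lemmas 3.2 and 3.3]). *Under Assumption 2.1, the maps $y^*$, $v_i^*$ and $\nabla\varphi_i$ are Lipschitz on $\mathcal X$ with constants depending only on $\mu$ and $L$. Moreover, $\|v_i^*\|\le L/\mu$.*

Let $\mathcal D_\epsilon(x)=\{d:\|d\|\le\epsilon,\ x+d\in\mathcal X\}$, and define

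$$
\begin{aligned}
h_i(x;d)&=\langle\nabla\varphi_i(x),d\rangle+g_i(x+d)-g_i(x),\\
H(x;d)&=\max_i h_i(x;d),\\
H^\Psi(x;d)&=\max_i\{\Phi_i(x)-\Psi(x)+h_i(x;d)\}.
\end{aligned}
$$

The function $H$ is the model in the subproblem of gMOBA, with exact hypergradients. Both $H$ and $H^\Psi$ are convex in $d$ and vanish at $d=0$.

**Definition 2.3.** A point $x\in\mathcal X$ is *$\epsilon$-Pareto stationary* if $H(x;d)\ge-\epsilon^2$ for all $d\in\mathcal D_\epsilon(x)$. It is *$\epsilon$-Tchebycheff stationary* if the same holds for $H^\Psi$.

The second property implies the first. When $g_i=0$ and $\mathcal X=\mathbb R^{n_1}$, the first says that some convex combination of the hypergradients has norm at most $\epsilon$.

**Definition 2.4.** An *oracle call* specifies a point $(x,y)$ and a direction $(x',y')$. It returns the values and gradients of $f,F_1,\dots,F_m$ at $(x,y)$, together with $\nabla^2f(x,y)(x',y')$. An algorithm of *width* $b$ makes at most $b$ calls per round, chosen from the information received before that round. It knows $\mathcal X$, the $g_i$, $x^0$ and all parameters. Its other computations are unrestricted.

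One iteration of gMOBA is one round of width $m$, with directions $(0,v_i)$. We study two tasks.

* **Task D (common descent).** The algorithm receives $\lceil\epsilon^{-2}\rceil$ points $x^0,x^1,\dots$ of $\mathcal X$ with $\|x^{k+1}-x^k\|\le\epsilon$. It must answer each $x^k$ with some $d^k\in\mathcal D_\epsilon(x^k)$ before seeing the next point. The answer must satisfy $H(x^k;d^k)<0$ unless $x^k$ is $\epsilon$-Pareto stationary.
* **Task T (Tchebycheff stationarity).** The algorithm must output an $\epsilon$-Tchebycheff stationary point.

## 3 A Lower Bound for Deterministic Algorithms

In this section, $c$ and $C$ denote positive absolute constants.

### 3.1 Instance Formulation

The instance has $T$ stages, each with a switch and a chain of $N$ links. Switch $t-1$ pushes the head of chain $t$, and the tail of that chain turns on switch $t$. The objectives come in pairs of opposite sign, whose maximum penalizes any stretching of a chain. A useful step must therefore move the whole chain, and discovering the chain takes about $2N$ rounds.

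The objectives can serve only a limited number of chains at once. We therefore group the stages into epochs of length $K$. A clock variable slowly hands the objectives from one epoch to the next.

**Parameters and variables.** For an integer $M\ge1$, put

$$
N=M^2,\qquad K=12M^3,\qquad \ell=9M,\qquad n=4000\,bM^5,
$$

and suppose that $m\ge8n$. Let $T$ be a positive multiple of $K$. Stage $t\in\{1,\dots,T\}$ belongs to epoch $e(t)=\lceil t/K\rceil-1$. For a large dimension $D$, the variables are $y\in\mathbb R^D$ and $x=(\tau,a,w)$, with

$$
\mathcal X=[1,T]\times\mathbb R^D\times\{w\in(\mathbb R^D)^T:\|w\|\le2\},\qquad x^0=(1,0,0).
$$

We write $w_{\le s}$ for the first $s$ blocks of $w$, which is empty if $s\le0$.

**Hidden data.** The following are unknown to the algorithm:

* orthonormal vectors $\alpha_1,\dots,\alpha_T\in\mathbb R^D$, with coordinates $a_t=\langle\alpha_t,a\rangle$;
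* orthonormal vectors $u_{t,0},\dots,u_{t,N}$ in block $t$, with coordinates $w_{t,j}=\langle u_{t,j},w\rangle$;
* matrices $Y_e\in\mathbb R^{D\times n}$, one per epoch, whose columns together are orthonormal;
* vectors $r_{t,1},\dots,r_{t,N}\in\mathbb R^n$, such that those of each epoch are orthonormal.

**Lower level.** Let $\kappa_0=\kappa_N=1/M$, and $\kappa_j=1$ otherwise. Define the stretch of link $j$ in chain $t$, and a linear map $A$, by

$$
\delta_{t,j}(w)=\kappa_{j-1}w_{t,j-1}-\kappa_jw_{t,j},\qquad Aw=\sum_{t=1}^T\sum_{j=1}^N\delta_{t,j}(w)\,Y_{e(t)}r_{t,j}.
$$

The vector $\delta_t=(\delta_{t,j})_j$ has norm at most twice that of block $t$, so $\|A\|\le2$. Set

$$
f(x,y)=\tfrac12\|y\|^2-\langle y,Aw\rangle,\qquad\text{so that}\qquad y^*(x)=Aw .
$$

The vector $\bar u_t=\sum_{j=0}^N(M\kappa_j)^{-1}u_{t,j}$ moves chain $t$ without stretching it. Its two end coordinates equal $1$, and $\|\bar u_t\|^2=\nu:=3-1/N\in[2,3)$.

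**Upper level.** Let $\Lambda_t=K$ if $K$ divides $t$, and $\Lambda_t=1$ otherwise. We use the scalar functions

$$
\sigma(s)=\int_{-\infty}^s(1-|r|)_+\,dr,\qquad \beta(s)=\sigma(3-4|s|),\qquad Q(s)=2\sigma(s/2)-1,
$$

$$
\chi(s)=\int_0^s\beta\Big(\frac r{2K}\Big)dr,\qquad \omega_t(s)=-\int_0^s\min\{1,|r|,(\Lambda_t+3-r)_+\}\,dr .
$$

They have the following properties.

* $\sigma$ rises from $0$ to $1$ on $[-1,1]$, and the integer translates of $\sigma'$ sum to one.
* $\beta=1$ on $[-\frac12,\frac12]$, $\beta=0$ outside $(-1,1)$, and $|\beta'|\le4$.
* $Q$ is nondecreasing, $Q(0)=0$ and $|Q|\le1$. On $[-1,1]$ we have $Q'\ge\frac12$ and $1+Q\ge\frac14$.
* $\chi(s)=s$ for $|s|\le K$.

Fix the constant $a_0=K+3$. Define the switches, pushes and gates by

$$
S_t=\sigma(a_t-\Lambda_t-1),\qquad \pi_t=\beta(\tau-t)\,S_{t-1}S_{e(t)K},\qquad
\Gamma_e=K\beta\Big(\frac{\tau-eK-K/2}{2K}\Big)\sigma\Big(\frac{2a_{eK}}K-1\Big).
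$$

Note that $S_0=1$. At any point, at most two pushes are nonzero, and at most one gate is nonzero in each residue class of $e$ modulo $4$. Since $S_{eK}>0$ forces $a_{eK}>K$, we also have

$$
\pi_t>0\quad\Longrightarrow\quad |\tau-t|<1\ \text{ and }\ \Gamma_{e(t)}=K. \tag{2}
$$

Put

$$
\begin{aligned}
\psi_0(\tau,a)&=\sum_{t=1}^T\omega_t(a_t)-\sum_{t=1}^{T-1}S_{t+1}\big(1+Q(a_t)\big)+17\Big(\tau-2\sum_{t=0}^TS_t\,\sigma(\tau-t-\tfrac12)\Big),\\
\psi(x)&=\psi_0(\tau,a)+\tfrac12\|w\|^2-\sum_{t=1}^T\pi_t\big(w_{t,0}+Q(a_t)w_{t,N}\big),\\
p(\tau,w)&=\max_{1\le s\le T}\Big(24N\|w_{\le s}\|-(s+\ell-1-\tau)_+^2\Big)_+ .
\end{aligned}
$$

For each index $i=(\rho,j,\pm)$ with $\rho\in\{0,1,2,3\}$ and $1\le j\le n$, let

$$
F_i(x,y)=\psi(x)-\tau^2\pm\sum_{e\equiv\rho\ (\mathrm{mod}\ 4)}\Gamma_e\,\chi\big((Y_e^\top y)_j\big),\qquad g_i(x)=\tau^2+p(\tau,w).
$$

We repeat an objective, if necessary, to obtain exactly $m$ of them.

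The function $g_i$ contains no hidden data. It is convex because $\tau^2-(s+\ell-1-\tau)_+^2$ is convex. Its role is to hold old chains at zero while leaving current ones free. Indeed, $(\ell-2)^2\ge48N$ gives

$$
p(\tau,w)=0\quad\text{if }\|w\|\le2\text{ and }w\text{ is supported on blocks }t\ge\tau-1. \tag{3}
$$

On $\mathcal X$ we have $\|Aw\|\le4\le K$, and therefore

$$
\Psi(x)=\psi(x)+\Pi(x),\qquad \Pi(x):=p(\tau,w)+\max_e\Gamma_e\|Y_e^\top Aw\|_\infty . \tag{4}
$$

### 3.2 Complexity Analysis

#### 3.2.1 Hiding Many Chains in Few Coordinates

The vectors $r_{t,j}$ must be orthogonal to earlier calls, or the algorithm could explore all chains in parallel. They must also behave like coordinate vectors, so that the maximum norm in (4) detects a stretched chain. The next lemma achieves both, up to an error from old stages.

**Lemma 3.1.** *Let $K,N,\ell,n$ be positive integers with $n\ge32\ell^2N+48(\ell N)^{3/2}$. Vectors $r_{t,j}\in\mathbb R^n$, for $t\le K$ and $j\le N$, are chosen in lexicographic order. Before each choice, an opponent may add vectors to a list whose total length stays at most $n/8-KN$.*

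*Then the $r_{t,j}$ can be chosen orthonormal, each orthogonal to the list at the time of its choice, so that every $z=\sum\delta_{t,j}r_{t,j}$ satisfies*

$$
\|\delta_t\|\le3\sqrt N\,\|z\|_\infty+3\|\delta_{\le t-\ell}\|,\qquad t=1,\dots,K. \tag{5}
$$

*Proof.* At step $(t,j)$, let $\mathcal S$ be the span of the list and of the vectors already chosen. Then $\dim\mathcal S\le n/8$. Let $P$ be the projector onto the span of the chosen vectors whose stage exceeds $t-\ell$. Its rank is at most $\ell N$.

We select a standard basis vector $\mathbf e_j$, and put $\zeta_j=P\mathbf e_j$, so that

$$
\|P_{\mathcal S}\mathbf e_j\|^2\le\frac12,\qquad \|\zeta_j\|^2\le\frac{4\ell N}n,\qquad \sum_{k<j}\langle\zeta_k,\mathbf e_j\rangle^2\le\frac{16\ell N^2}{n^2}.
$$

Here the $\zeta_k$ belong to the same stage $t$. Summed over all $n$ basis vectors, the three left sides are at most $n/8$, $\ell N$ and $4\ell N^2/n$. Each condition therefore excludes at most $n/4$ basis vectors, and a valid choice exists.

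Let $r_{t,j}$ be the normalization of $(I-P_{\mathcal S})\mathbf e_j$. Then $\langle\mathbf e_j,r_{t,j}\rangle\ge1/\sqrt2$. The vector $\mathbf e_j$ lies in every later $\mathcal S$. Hence it is never selected again, and it is orthogonal to all later vectors $r_{t',j'}$.

For $k<j$ we have $\langle\zeta_k,\zeta_j\rangle=\langle\zeta_k,\mathbf e_j\rangle$. Bound the off-diagonal part of the Gram matrix of $\zeta_1,\dots,\zeta_N$ by its Frobenius norm. The Gram matrix then has norm at most

$$
\frac{4\ell N+6\ell^{1/2}N^{3/2}}n\le\frac1{8\ell}. \tag{6}
$$

Now fix a stage $t_0$. Let $z'$ be the part of $z$ from stages at most $t_0-\ell$, and let $z''$ be the part from stages in $(t_0-\ell,t_0]$. For a stage $t$ in this window, its vectors $\mathbf e_j$ and $\zeta_j$ satisfy

$$
\langle\mathbf e_j,z\rangle=\langle\mathbf e_j,r_{t,j}\rangle\,\delta_{t,j}+\langle\mathbf e_j,z'\rangle+\langle\zeta_j,z''\rangle .
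$$

Taking the Euclidean norm over $j$ and using (6) gives

$$
\frac{\|\delta_t\|}{\sqrt2}\le\sqrt N\|z\|_\infty+\|z'\|+\frac{\|z''\|}{\sqrt{8\ell}}.
$$

Let $X$ be the largest $\|\delta_t\|$ in the window. Then $\|z''\|\le\sqrt\ell\,X$, so $X\le\sqrt8\,(\sqrt N\|z\|_\infty+\|z'\|)$. This proves (5) for $t_0$. ∎

Our parameters satisfy the condition on $n$, because $2592M^4+1296M^{9/2}\le4000M^5$. From now on, we assume that (5) holds in every epoch. Multiplying it by $4N$ gives

$$
4N\|\delta_t(w)\|\le K\|Y_{e(t)}^\top Aw\|_\infty+24N\|w_{\le t-\ell}\|.
$$

The term $s=t-\ell$ in the definition of $p$ then shows that

$$
4N\|\delta_t(w)\|\le K\|Y_{e(t)}^\top Aw\|_\infty+p(\tau,w)\qquad\text{whenever }\tau\ge t-1. \tag{7}
$$

#### 3.2.2 Fundamental Nonstationarity Lemmas

We will eliminate $w$ by means of

$$
\xi_t=\frac{\pi_t(1+Q(a_t))}\nu,\qquad w^*(\tau,a)=\sum_t\xi_t\bar u_t,\qquad \psi^*(\tau,a)=\psi_0-\frac1{2\nu}\sum_t\pi_t^2\big(1+Q(a_t)\big)^2 .
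$$

At most two of the $\xi_t$ are nonzero, and each lies in $[0,2/\nu]$. Hence $\|w^*\|\le2$.

**Lemma 3.2.** *On $\mathcal X\times\mathbb R^D$, the maps $\nabla f$, $\nabla F_i$, $\nabla\varphi_i$, $\nabla\psi^*$ and $w^*$ are $C$-Lipschitz. Each $F_i$ is bounded below and has a bounded gradient. Moreover, $\|\nabla_yF_i\|\le K$ and $\Phi_i(x^0)-\inf_{\mathcal X}\Phi_i\le CT$.*

*Proof.* The functions involved are continuously differentiable and piecewise polynomial, so it suffices to bound derivatives on the pieces. The functions $\sigma,\beta,Q$ are bounded. They and the $\omega_t$ have uniformly bounded first and second derivatives.

The Hessian of $\psi_0$ in $(a_1,\dots,a_T)$ is tridiagonal with bounded entries. Apart from $\frac12\|w\|^2$, all other contributions to the Hessians of $\psi$ and $\psi^*$ come from the boundedly many $t$ with $|t-\tau|<2$. The same holds for the derivative of $w^*$.

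At most one gate term of $F_i$ is nonzero at a time. It has the form $K^2\Theta(\tau/K-e,\ a_{eK}/K,\ (Y_e^\top y)_j/K)$, where $\Theta$ is a fixed bounded function with bounded first and second derivatives. Its Hessian is thus bounded by $C$. Its $y$-gradient has norm at most $K$, because $|\chi'|\le1$. Since $y^*$ is linear and $\|A\|\le2$, the Lipschitz bounds follow, and the same formulas show that $\nabla F_i$ is bounded.

Finally, $\sum_{t=1}^T\Lambda_t\le2T$ gives $\psi\ge-CT$, so $F_i$ is bounded below. We also have $|\psi(x^0)|\le C$ and $p\ge0=p(1,0)$. The gate term at $y^*(x)$ is at most $4K\le4T$ in absolute value. This proves the last bound. ∎

The next lemma shows that $\Pi$ acts as an exact penalty.

**Lemma 3.3.** *For $x=(\tau,a,w)\in\mathcal X$, we have $\Psi(\tau,a,w^*)=\psi^*(\tau,a)$ and*

$$
\Psi(x)\ge\psi^*(\tau,a)+\tfrac12\|w-w^*\|^2 .
$$

*Proof.* Expanding the square gives $\psi=\psi^*+\frac12\|w-w^*\|^2+\sum_t\mathcal L_t(w)$, where

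$$
\mathcal L_t(w)=\xi_t\langle\bar u_t,w\rangle-\pi_t\big(w_{t,0}+Q(a_t)w_{t,N}\big)=M\sum_{j=1}^N\Big(\xi_t-\pi_t+\frac{j-1}N\xi_t\Big)\delta_{t,j}(w).
$$

The second equality follows by comparing the coefficients of each $w_{t,j}$.

At $w=w^*$ all stretches vanish, and $p=0$ by (2) and (3). This proves the stated identity.

In general, $\mathcal L_t=0$ unless $\pi_t>0$. If $\pi_t>0$, the brackets in the last sum lie in $[-1,2]$. Then (2) and (7) give $|\mathcal L_t|\le2N\|\delta_t\|\le\Pi/2$. There are at most two such $t$, so (4) yields the inequality. ∎

**Lemma 3.4.** *Suppose $a_T=0$ and $\tau\in[1,T]$. Then there is a unit direction in $(\tau,a)$ along which $\psi^*$ has derivative at most $-1/24$. Steps of length at most $1/2$ in this direction keep $\tau$ in $[1,T]$.*

*Proof.* We may assume that $\partial\psi^*/\partial a_t>-1/24$ for all $t$. Every summand of $\psi^*$ is nonincreasing in every $a_t$, so each summand also has derivative greater than $-1/24$.

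The summand $\omega_t$ leaves two possibilities. Either $|a_t|<1$ and $S_t=0$, or $a_t>\Lambda_t+2$ and $S_t=1$. We call switch $t$ *off* or *on* accordingly.

If switch $t$ were off and switch $t+1$ on, then $-S_{t+1}(1+Q(a_t))$ would have derivative at most $-1/2$. Also, switch $T$ is off. Hence there is a $t\in\{1,\dots,T\}$ such that exactly the switches $0,\dots,t-1$ are on.

If $|\tau-t|\le\frac12$, then $\pi_t=1$. The $t$-th term in the last sum of $\psi^*$ then contributes $-(1+Q(a_t))Q'(a_t)/\nu\le-1/24$ to the derivative in $a_t$, which we have excluded. So $|\tau-t|>\frac12$.

We have

$$
\partial_\tau\psi_0=17\Big(1-2\sum_{s=0}^{t-1}\sigma'(\tau-s-\tfrac12)\Big).
$$

This equals $-17$ for $1\le\tau<t-\frac12$ and $17$ for $\tau>t+\frac12$. The last sum of $\psi^*$ changes the derivative by at most $16$. Moving $\tau$ towards $t$ therefore has derivative at most $-1$. ∎

For Task D we will use the points

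$$
\bar x^t=\Big(t,\ \sum_{1\le s<t}(\Lambda_s+3)\alpha_s,\ 0\Big),\qquad t=1,\dots,T.
$$

Note that $\bar x^1=x^0$.

**Proposition 3.5.** *There is an absolute constant $\epsilon_0\in(0,\frac12]$ such that the following hold.*

*(i) No $x\in\mathcal X$ with $a_T=0$ is $\epsilon_0$-Tchebycheff stationary.*

*(ii) No $\bar x^t$ is $\epsilon_0$-Pareto stationary. However, $H(\bar x^t;d)\ge0$ for every $d\in\mathcal D_{\epsilon_0}(\bar x^t)$ orthogonal to $u_{t,N}$.*

*Proof.* (i) By Lemma 3.2,

$$
H^\Psi(x;d)\le\Psi(x+d)-\Psi(x)+C\|d\|^2 .
$$

The last term can be dropped when $d$ changes only $w$, because each $\varphi_i$ is convex in $w$ on $\mathcal X$. Let $\eta>0$ be a small absolute constant.

If $\|w-w^*\|\ge\eta$, take $d=(0,0,w^*-w)$. Lemma 3.3 gives $H^\Psi(x;d)\le-\eta^2/2$.

Otherwise, move $(\tau,a)$ a distance $\eta$ in the direction of Lemma 3.4, and replace $w$ by the value of $w^*$ at the new point. This step has $\|d\|\le C\eta$. For small $\eta$, Lemmas 3.2–3.4 give

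$$
H^\Psi(x;d)\le-\eta/24+C\eta^2\le-\eta/48 .
$$

In both cases there is a feasible $d$ with $\|d\|\le4$ and $H^\Psi(x;d)\le-c$. By convexity, $H^\Psi(x;\epsilon_0d/4)\le-c\epsilon_0/4$. This is less than $-\epsilon_0^2$ once $\epsilon_0<c/4$.

(ii) At $\bar x^t$ we have $\pi_t=1$, and all other pushes vanish. The derivatives of $\psi$ in the $a_s$ vanish, and $\partial_\tau\psi=17(1-2\sigma'(\frac12))=0$. Hence, for $d=(d_\tau,d_a,d_w)$,

$$
H(\bar x^t;d)=-\langle u_{t,0},d_w\rangle+d_\tau^2+p(t+d_\tau,d_w)+\max_e\Gamma_e(\bar x^t)\|Y_e^\top Ad_w\|_\infty .
$$

By (3), the step $d=(0,0,\epsilon_0\bar u_t/\sqrt\nu)$ gives $H=-\epsilon_0/\sqrt\nu<-\epsilon_0^2$.

If instead $\langle u_{t,N},d_w\rangle=0$, the stretches telescope, and

$$
\langle u_{t,0},d_w\rangle=M\sum_j\delta_{t,j}(d_w)\le N\|\delta_t(d_w)\|.
$$

Since $|d_\tau|\le1$, (2) and (7) give $H\ge0$. ∎

#### 3.2.3 The Number of Rounds

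Arrange the hidden data in $(2N+2)T$ *slots*. Stage $t$ contributes, in this order,

$$
u_{t,0},\ r_{t,1},\ u_{t,1},\ \dots,\ r_{t,N},\ u_{t,N},\ \alpha_t .
$$

The matrix $Y_e$ shares the first slot of its epoch. A call is *orthogonal to a slot* if both its point and its direction are orthogonal to the vectors in that slot. Here $Y_e$ stands for its columns, and $r_{t,j}$ stands for $Y_{e(t)}r_{t,j}$.

**Lemma 3.6.** *If a call is orthogonal to slot $k$ and all later slots, then its reply is determined by the call and slots $1,\dots,k$.*

*Proof.* The reply about $f$ is determined by products with $A$ and $A^\top$. In a product with $A$, the vector $r_{t,j}$ can occur only if $u_{t,j-1}$ precedes slot $k$. In a product with $A^\top$, the term $(t,j)$ can occur only if $r_{t,j}$ precedes slot $k$. In both cases, only vectors from slots $1,\dots,k$ appear.

The hidden coordinates of the point are known or zero, so the values $F_i$ are determined. The term $\frac12\|w\|^2$ has the known gradient $w$. In the rest of $\nabla F_i$, we check that every vector beyond slot $k$ has coefficient zero.

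* For $u_{t,0}$ the coefficient is $-\pi_t$, and $a_{t-1}=0$ forces $\pi_t=0$.
* For a column of $Y_e$ it is a multiple of $\Gamma_e$, and $a_{eK}=0$ forces $\Gamma_e=0$.
* For $u_{t,N}$ it is $-\pi_tQ(a_t)$, and $a_t=0$. The interior vectors $u_{t,j}$ do not occur.
* For $\alpha_t$ we have $w_{t,N}=a_t=0$, and also $S_{t+1}=0$ if $t<T$. The derivatives of $\omega_t$, $S_t$ and the gates with respect to $a_t$ vanish at $a_t=0$. ∎

**Theorem 3.7.** *There are absolute constants $c,L_0>0$ with the following property. Let $b\ge1$, $m\ge32000\,b$ and $0<\epsilon\le c(b/m)^{3/5}$. Suppose that a deterministic algorithm of width $b$ solves Task D, or Task T, for all $m$-objective instances of any dimension that satisfy Assumption 2.1 with $\mu=1$ and $L=L_0$. Then on some input it uses at least*

$$
c\,(m/b)^{2/5}\,\epsilon^{-2}
$$

*rounds. The instance has a quadratic $f$ with $\nabla^2_{yy}f=I$. If $b\ge m^{3/8}$, it can be taken with $g_1=\dots=g_m=0$.*

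*Proof.* **Scaling.** Put $M=\lfloor(m/32000b)^{1/5}\rfloor$ and $\varsigma=\epsilon/\epsilon_0$. For small $c$ we have $\varsigma K\le1/14$. Let $T$ be the largest multiple of $K$ with $T\le\varsigma^{-2}/7$. Then $T\ge\varsigma^{-2}/14$.

Replace $\mathcal X$ and $x^0$ by $\varsigma\mathcal X$ and $\varsigma x^0$, and replace each function $G$ by $\varsigma^2G(\cdot/\varsigma)$. By Lemma 3.2, the scaled instance satisfies Assumption 2.1 with an absolute constant $L_0$. Accuracy $\epsilon$ after scaling corresponds to accuracy $\epsilon_0$ before scaling. We work with the unscaled instance and show that $2NT$ rounds do not suffice. This proves the stated bound.

**The adversary.** When the algorithm submits a round of calls, the adversary fills the next slot and then replies. It keeps the required orthonormality and makes all calls submitted so far orthogonal to the new slot. For $\alpha_t$, $u_{t,j}$ and $Y_e$, this only requires $D$ to be large in terms of $b$, $M$ and $T$.

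For the vectors $r_{t,j}$ of epoch $e$, it uses Lemma 3.1. The list consists of $Y_e^\top y$ and $Y_e^\top y'$ for the calls submitted after $Y_e$ was chosen. Earlier calls are already orthogonal to $Y_e$. During the epoch, the list has length at most

$$
2bK(2N+2)\le96\,bM^5\le n/8-KN .
$$

By Lemma 3.6, the replies agree with every instance obtained by filling the remaining slots under the same rules. If the algorithm exceeds $2NT$ rounds, we complete the instance and are done. Suppose that it does not.

**Task T.** When the algorithm stops, $\alpha_T$ has not been chosen. Choose it orthogonal to the output as well. By Proposition 3.5(i), the output is wrong.

**Task D.** Present the polygon through $\bar x^1,\dots,\bar x^T$, subdivided into steps of length at most $\epsilon_0$. Since $\|\bar x^{t+1}-\bar x^t\|\le\Lambda_t+4$, this takes at most $7T/\epsilon_0\le\epsilon^{-2}$ points. Repeat the last point as needed.

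The path up to $\bar x^t$ depends only on $\alpha_1,\dots,\alpha_{t-1}$. Suppose the algorithm answers at $\bar x^t$ before $u_{t,N}$ is chosen. Then we choose $u_{t,N}$ orthogonal to that answer, and the answer is wrong by Proposition 3.5(ii). Otherwise, we fill the slot of $\alpha_t$ at once if it is still empty, and continue the path.

A correct algorithm must therefore reach slot $(2N+2)T-1$. At most $T-1$ of these slots are filled without a round. It thus uses at least $(2N+1)T$ rounds, a contradiction.

**The case $b\ge m^{3/8}$.** Here $M^3\le b/500$, so $n\ge32K^2N+48(KN)^{3/2}$. Lemma 3.1 therefore applies with $\ell=K$. The last term of (5) disappears, and (7) holds without $p$. Delete $p$ and both terms $\pm\tau^2$ from the instance. Then $g_i=0$, and the proofs above apply with those terms omitted. ∎

**Corollary 3.8.** *There are absolute constants $c,c'>0$ with the following property. Let $\gamma\ge1$ and $\epsilon\le cm^{-3/5}$. If a deterministic algorithm solves either task on the class of Theorem 3.7 within $\gamma\epsilon^{-2}$ rounds, then its width is at least $c'm\gamma^{-5/2}$.*

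*Proof.* Either $b>m/32000$, or Theorem 3.7 gives $c(m/b)^{2/5}\le\gamma$. ∎

## 4 Lazy-gMOBA

We now attain the lower bound up to logarithms. The notation of Section 3 is no longer in force, and constants may depend on $\mu$ and $L$.

### 4.1 Solving the Subproblem with an Outdated Jacobian

An outdated Jacobian and the functions $g_i$ are known, so they can be handled at no oracle cost. Only the change in the Jacobian has to be queried.

**Lemma 4.1.** *Let $\mathcal W$ be a closed convex subset of the unit ball with $0\in\mathcal W$. Let $\phi(w)=\gamma(w)+Ew\in\mathbb R^m$, where the components of $\gamma$ are known, continuous and convex on $\mathcal W$. Suppose the rows of $E$ have norm at most $R$, where $R\ge1$.*

*There is a deterministic procedure that uses $O((R\log4m)^{2/3})$ products with $E$ and $E^\top$. It either returns $\bar w\in\mathcal W$ with $\max_i\phi_i(\bar w)\le1$, or correctly reports that $\phi(w)\le0$ has no solution in $\mathcal W$.*

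*Proof.* Put $k_0=\lceil3(R\log4m)^{2/3}\rceil$, $\delta=1/k_0$ and $\eta_0=\delta\log4m$. Then

$$
\delta\eta_0^2R^2\le1/16. \tag{8}
$$

**State.** We store a point $w\in\mathcal W$, a vector $\theta\in\mathbb R^m$ of accumulated violations, and its running maximum $\bar\theta$. We also store a matrix $Z$ with orthonormal columns for which $EZ$ is known. Initially $w=0$, $\theta_i=\bar\theta_i=-\log m$, and $Z$ is empty.

Let $G=E(I-ZZ^\top)$, so that $E-G$ is known. Define $U(s)=\sum_iU_i(s_i)$ by

$$
U_i(s)=\begin{cases}\exp(s),&s\ge\bar\theta_i,\\[2pt] \tfrac12\exp(\bar\theta_i)\big[1+(1+s-\bar\theta_i)_+^2\big],&s\le\bar\theta_i .\end{cases}
$$

Each $U_i$ is convex, nondecreasing and continuously differentiable. It satisfies $U_i\ge\frac12\exp(\bar\theta_i)$, and $U_i''(s)\le\exp(\max\{s,\bar\theta_i\})$ almost everywhere. Raising $\bar\theta_i$ to $\max\{\bar\theta_i,s\}$ does not change the value $U_i(s)$.

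**One trial.** Let $u=\nabla U(\theta)$, and compute $Gw$ and $G^\top u$. The map $\hat\phi(w')=\phi(w')-G(w'-w)$ is then known. For $\eta\in[0,\eta_0]$, define

$$
\tilde w=\operatorname*{argmin}_{w'\in\mathcal W}\Big\{U\big(\theta+\eta\hat\phi(w')\big)+\eta\langle G^\top u,w'\rangle+\tfrac12\|w'-w\|^2\Big\},
$$

$$
\tilde\theta=\theta+\eta\hat\phi(\tilde w),\qquad\lambda=\nabla U(\tilde\theta),\qquad B(s)=U(s)-U(\tilde\theta)-\langle\lambda,s-\tilde\theta\rangle .
$$

The quantity $\mathrm{Mov}=B(\theta)+\frac12\|\tilde w-w\|^2$ is continuous in $\eta$ and vanishes at $\eta=0$. Take $\eta=\eta_0$ if this gives $\mathrm{Mov}\le\delta$. Otherwise take $\eta<\eta_0$ with $\mathrm{Mov}=\delta$. This choice needs no products. Next compute

$$
w^+=\tilde w-\eta G^\top(\lambda-u),\qquad \theta^+=\tilde\theta+\eta G(\tilde w-w)=\theta+\eta\phi(\tilde w),
$$

and put $\mathrm{Err}=B(\theta^+)+\frac12\|w^+-\tilde w\|^2$.

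* If $\mathrm{Err}\le\delta/2$, *accept* the trial. Replace $w$ by the projection of $w^+$ onto $\mathcal W$, replace $\theta$ by $\theta^+$, and update $\bar\theta$.
* Otherwise, *reject* it. If $B(\theta^+)>\delta/4$, let $z$ be the normalization of $(I-ZZ^\top)(\tilde w-w)$. If not, let $z$ be the normalization of $G^\top(\lambda-u)$. Compute $Ez$ and append $z$ to $Z$.

A trial uses at most five products. We stop after $k_0$ accepted trials with $\eta=\eta_0$. The output $\bar w$ is the average of all accepted points $\tilde w$, weighted by their steps $\eta$.

**Accepted trials.** Suppose that $\phi(w^*)\le0$ for some $w^*\in\mathcal W$. Consider the Lyapunov function $V=U(\theta)+\frac12\|w-w^*\|^2$. Optimality of $\tilde w$, convexity of $\hat\phi$ and monotonicity of $U$ give

$$
\eta\langle\lambda,\hat\phi(w^*)-\hat\phi(\tilde w)\rangle+\langle\eta G^\top u+\tilde w-w,\;w^*-\tilde w\rangle\ge0 .
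$$

Since $\lambda\ge0$, it follows that

$$
\begin{aligned}
\eta\langle\lambda,\phi(\tilde w)\rangle&\le\langle w-w^+,\tilde w-w^*\rangle\\
&=\tfrac12\big(\|w-w^*\|^2-\|w^+-w^*\|^2+\|w^+-\tilde w\|^2-\|w-\tilde w\|^2\big).
\end{aligned}
$$

We also have $U(\theta^+)-U(\theta)=\eta\langle\lambda,\phi(\tilde w)\rangle+B(\theta^+)-B(\theta)$. An accepted trial therefore changes $V$ by at most $\mathrm{Err}-\mathrm{Mov}$. This is at most $\delta/2$ if $\eta=\eta_0$, and at most $-\delta/2$ otherwise.

Initially $V\le3/2$. Hence $V\le2$ throughout, at most $5k_0$ trials are accepted, and

$$
\sum_i\exp(\bar\theta_i)\le4. \tag{9}
$$

At termination, the sums over accepted trials satisfy $\sum\eta\,\phi_i(\tilde w)=\theta_i+\log m\le\log4m$ and $\sum\eta\ge\log4m$. Convexity gives $\phi_i(\bar w)\le1$.

**Rejected trials.** Let $W_i=\exp(\max\{\bar\theta_i,\tilde\theta_i\})$. We claim that

$$
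\sum_iW_i(Ez)_i^2\ge\frac1{8\eta_0^2}. \tag{10}
$$

Suppose first that $B(\theta^+)>\delta/4$. By (8), $|\theta_i^+-\tilde\theta_i|\le\eta_0R\sqrt{2\delta}<\log2$. Hence

$$
\delta/4<B(\theta^+)\le\sum_iW_i(\theta_i^+-\tilde\theta_i)^2\le2\delta\eta_0^2\sum_iW_i(Ez)_i^2 ,
$$

which gives (10).

In the other case, $\eta_0^2\|G^\top(\lambda-u)\|^2>\delta/2$. Between $\theta_i$ and $\tilde\theta_i$ we have $0\le U_i''\le W_i$, so

$$
\sum_i\frac{(\lambda_i-u_i)^2}{W_i}\le2B(\theta)\le2\delta .
$$

Since $\|G^\top(\lambda-u)\|=\langle\lambda-u,Ez\rangle$, the Cauchy–Schwarz inequality gives (10) again.

If $\tilde\theta_i\ge\bar\theta_i+2$, then coordinate $i$ contributes at least $W_i$ to $B(\theta)$. By (8), such coordinates contribute at most $\delta R^2\le1/(16\eta_0^2)$ to (10). All other coordinates have $W_i\le8\exp(\bar\theta_i)$. Thus every appended column satisfies

$$
\sum_i\exp(\bar\theta_i)(Ez)_i^2\ge\frac1{128\eta_0^2}.
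$$

This inequality persists as $\bar\theta$ increases. Sum it over the orthonormal columns of $Z$, and apply Bessel's inequality and (9). There are at most $512\eta_0^2R^2\le32k_0$ rejections.

So if $w^*$ exists, the procedure succeeds within $37k_0$ trials. If it exceeds this budget, or if one final product shows that $\max_i\phi_i(\bar w)>1$, it reports that there is no solution. ∎

### 4.2 Algorithm Formulation and Round Complexity

Let $K=\lceil(m/b)^{3/5}\rceil$. The algorithm stores an LL estimate $y$, adjoints $\bar v_i$ and a Jacobian estimate $\bar J$. At a point $x$, put $\mathsf T=I-L^{-1}\nabla^2_{yy}f(x,y)$, and define

$$
v_i=\mathsf T^q\bar v_i+\frac1L\sum_{j<q}\mathsf T^j\nabla_yF_i,\qquad
J_i=\nabla_xF_i-\nabla^2_{xy}f\,v_i,\qquad
\tilde\varphi_i=F_i-\langle v_i,\nabla_yf\rangle, \tag{11}
$$

with all functions evaluated at $(x,y)$. The vector $v_i$ is the result of $q$ adjoint updates of gMOBA started from $\bar v_i$. The last formula is the standard adjoint correction of a function value [22]. Let $J$ be the matrix with rows $J_i^\top$.

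**Algorithm 1 (Lazy-gMOBA at the point $x=x^k$)**

1. Update $y$ by $q$ gradient steps on $f(x,\cdot)$ with step size $1/L$.
2. If $K$ divides $k$, compute all $v_i$ and $J_i$ in (11), and store them as $\bar v_i$ and $\bar J_i$. Otherwise leave them implicit.
3. For Task D, put $o_i=0$. For Task T, put $o_i=\tilde\varphi_i+g_i(x)-\max_j\{\tilde\varphi_j+g_j(x)\}$.
4. Apply Lemma 4.1 with $\mathcal W=\epsilon^{-1}\mathcal D_\epsilon(x)$, $E=4(J-\bar J)/\epsilon$ and
$$
\phi_i(w)=\frac4{\epsilon^2}\Big[o_i+\epsilon\langle J_i,w\rangle+g_i(x+\epsilon w)-g_i(x)\Big]+\frac72 .
$$
5. If it returns $\bar w$, answer $d^k=\epsilon\bar w$. Otherwise declare $x$ stationary and answer $d^k=0$.

**Lemma 4.2.** *Suppose Assumption 2.1 holds, $\epsilon\le(b/m)^{3/5}$, and $\|x^{k+1}-x^k\|\le\epsilon$ for all $k$. There are an integer $q=O(\log2K)$ and an initialization of $O(\epsilon^{-2})$ rounds such that, at every point,*

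$$
\|J_i-\nabla\varphi_i(x)\|\le\frac\epsilon{32},\qquad|\tilde\varphi_i-\varphi_i(x)|\le\frac{\epsilon^2}{32},\qquad\|J_i-\bar J_i\|\le CK\epsilon .
$$

*A product with $J$ or $J^\top$ costs $O(q)$ calls, and so does the vector $(\tilde\varphi_i)_i$. A refresh in Step 2 costs $O(qm/b)$ rounds.*

*Proof.* The LL iteration contracts towards $y^*(x)$ by the factor $1-\mu/L$. The adjoint iteration contracts by the same factor towards $[\nabla^2_{yy}f(x,y)]^{-1}\nabla_yF_i(x,y)$. This vector is within $C\|y-y^*(x)\|$ of $v_i^*(x)$.

Starting from zero, we make all errors at $x^0$ at most $\epsilon$ in $O((m/b)\log(2/\epsilon))$ rounds. This is $O(\epsilon^{-2})$, because $m/b\le\epsilon^{-5/3}$.

Suppose the stored vectors had errors at most $\epsilon$ when they were computed. By Lemma 2.2, their errors at the current point are at most $CK\epsilon$. For any fixed $c_0\in(0,1)$, some $q=O(\log2K)$ then gives

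$$
\|y-y^*(x)\|\le c_0\epsilon,\qquad\|v_i-v_i^*(x)\|\le c_0\epsilon .
$$

This continues the induction, and it gives $\|J_i-\nabla\varphi_i(x)\|\le Cc_0\epsilon$.

By Taylor expansion, both $F_i(x,y)-\varphi_i(x)$ and $\langle v_i^*(x),\nabla_yf(x,y)\rangle$ equal

$$
\langle\nabla_yF_i(x,y^*),\,y-y^*\rangle+O(\|y-y^*\|^2).
$$

Replacing $v_i^*$ by $v_i$ adds at most $Lc_0^2\epsilon^2$. Hence $|\tilde\varphi_i-\varphi_i|\le Cc_0^2\epsilon^2$. A small $c_0$ gives the first two bounds. The third follows from the first and Lemma 2.2.

To compute $J^\top\lambda$, run $q$ adjoint updates from $\sum_i\lambda_i\bar v_i$ with right-hand side $\sum_i\lambda_i\nabla_yF_i$. Then multiply once by $\nabla^2_{xy}f$.

For any vector $r$, the $q$ products $\mathsf Tr,\dots,\mathsf T^qr$ determine all $m$ numbers $\langle v_i,r\rangle$, because $\mathsf T$ is symmetric. The choice $r=\nabla^2_{yx}f\,d$ gives $Jd$, and the choice $r=\nabla_yf$ gives $(\tilde\varphi_i)_i$. A refresh runs $m$ independent computations of length $q+1$, taken $b$ at a time. ∎

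**Theorem 4.3.** *Suppose Assumption 2.1 holds, $1\le b\le m$, and $0<\epsilon\le(b/m)^{3/5}$. Lazy-gMOBA solves Tasks D and T deterministically, with width $b$, in at most*

$$
C\,(m/b)^{2/5}\,\epsilon^{-2}\log^{5/3}(4m)
$$

*rounds, where $C$ depends only on $\mu$ and $L$. In Task D, it achieves $H(x^k;d^k)\le-\epsilon^2/2$ at every point that is not $\epsilon$-Pareto stationary. For $b=m$, it needs only $C\epsilon^{-2}$ rounds.*

*Proof.* Let $\mathcal H$ denote $H$ in Task D and $H^\Psi$ in Task T. By Lemma 4.2, the largest bracket in Step 4 differs from $\mathcal H(x;\epsilon w)$ by at most $\epsilon^2/8$.

If $x$ is not stationary in the relevant sense, then $\phi(w)\le0$ has a solution. Every declaration of stationarity is therefore correct. If the procedure returns $\bar w$, all brackets are at most $-5\epsilon^2/8$, so $\mathcal H(x;d^k)\le-\epsilon^2/2$. This settles Task D.

For Task T, let $L_\varphi$ be a Lipschitz constant of the $\nabla\varphi_i$, and put $\vartheta=\min\{1,1/(2L_\varphi)\}$. Set $x^{k+1}=x^k+\vartheta d^k$ until a point is declared stationary. Convexity of the model gives

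$$
\Psi(x^{k+1})\le\Psi(x^k)-\frac{\vartheta\epsilon^2}2+\frac{L_\varphi\vartheta^2\epsilon^2}2\le\Psi(x^k)-\frac{\vartheta\epsilon^2}4 .
$$

By Assumption 2.1(e), the method stops after $O(\epsilon^{-2})$ points.

In either task, Lemma 4.1 applies with $R=CK$. Since $K\le2/\epsilon$, there are $O(\epsilon^{-2}/K)$ refreshes. The total number of rounds is

$$
O\Big(q\,\epsilon^{-2}\Big[\frac m{bK}+(K\log4m)^{2/3}\Big]\Big),
$$

which gives the stated bound. If $b=m$, then $K=1$ and $q=O(1)$. In that case $E=0$, so Step 4 needs no calls. ∎

## 5 Conclusion

For online common descent and for Tchebycheff stationarity, the deterministic round complexity of MOBLO is $\widetilde\Theta((m/b)^{2/5}\epsilon^{-2})$ in the range of Theorem 3.7. The design of gMOBA, with one adjoint per objective, has optimal width up to a constant among deterministic methods that solve these tasks in $O(\epsilon^{-2})$ rounds. With more rounds, the factor $m$ in the total number of Hessian-vector products can be lowered to $m^{2/5}$, up to logarithms, and no further.

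Three questions remain open. The first is the trade-off for randomized algorithms. The second is whether the exponent $2/5$ persists with $g_i=0$ when $b<m^{3/8}$. The third is whether the logarithmic factor in Theorem 4.3 can be removed.
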